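# The Nonlinear Hille–Yosida Problem for Nonexpansive Semigroups in $L^1$

Claude

*Autonomous unpublished manuscript*

We determine the separable spaces $L^1(\mu)$ in which every nonexpansive semigroup defined on the whole space has an accretive generator: this holds if and only if $\mu$ is purely atomic. On $L^1[0,1]$ we construct a semigroup of order-preserving and integral-preserving isometries that no accretive operator generates, even in the sense of mild solutions. In contrast, we prove that every nonexpansive semigroup on $L^1(\mu)$, on a closed convex sublattice of it, or on a weakly compact convex subset of it has a dense set of points with Lipschitz orbits. We also show that every translation-invariant nonexpansive semigroup on $L^1(\mathbb R^d)$ has an $m$-accretive generator.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$. By a nonexpansive semigroup on $C$ we mean a family $\mathcal S=\{T(t):t\ge0\}$ of self-mappings of $C$ with the following properties:

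(i) $T(0)=I$ and $T(s+t)=T(s)T(t)$;

(ii) $\|T(t)x-T(t)y\|\le\|x-y\|$ for $x,y\in C$ and $t\ge0$;

(iii) every orbit $t\mapsto T(t)x$ is continuous.

In a Hilbert space, Wu and Cheng [1] approximated a common fixed point of $\mathcal S$ that also solves an equilibrium problem. Their iteration is

$$
x_{n+1}=(1-\beta_n)x_n+\frac{\beta_n}{t_n}\int_0^{t_n}T(s)\,T_{r_n}\big(\alpha_nu+(1-\alpha_n)x_n\big)\,ds. \tag{1}
$$

The equilibrium problem enters (1) through its resolvent $T_r$. The semigroup enters through integral means, which are approximate common fixed points by a lemma of Shimizu and Takahashi [2]. Two questions arise outside Hilbert spaces. Can one still find points that the semigroup moves slowly? Does the semigroup, like the equilibrium problem, have a resolvent?

The second question is the nonlinear Hille–Yosida problem. Crandall and Liggett [3] proved that an $m$-accretive operator $A$ in any Banach space defines a nonexpansive semigroup on $\overline{D(A)}$ by

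$$
T(t)x=\lim_{n\to\infty}\Big(I+\frac tnA\Big)^{-n}x, \tag{2}
$$

and the problem asks for a converse. It has a positive answer in the following spaces:

- Hilbert spaces, by Kōmura [4];
- finite-dimensional spaces, by Crandall and Liggett [5];
- uniformly smooth spaces, by Baillon [6];
- reflexive spaces with a uniformly Gâteaux differentiable norm, by Reich [7] (see also [8]).

None of these theorems applies to an infinite-dimensional $L^1$ space. Yet $L^1$ is the setting of some of the main applications of (2), such as scalar conservation laws [9] and nonlinear diffusion [10].

Motivated by [1, 4–7], we study both questions in $L^1$ and find that they have different answers.

Theorem 7 shows that points with Lipschitz orbits are dense whenever $C$ is a closed convex sublattice or a weakly compact convex subset of $L^1$. Its proof combines the three kinds of operation in (1): an anchor, an integral mean, and a resolvent, here a partial truncation. The means are taken over short times instead of long ones.

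Theorem 9 gives an $m$-accretive generator for every semigroup on a purely atomic $L^1$ space and for every translation-invariant semigroup on $L^1(\mathbb R^d)$.

In the last section we construct a semigroup on all of $L^1[0,1]$ with no accretive generator (Theorem 11). This settles the problem for semigroups on the whole of a separable $L^1$ space (Corollary 12). It also shows that a dense set of Lipschitz orbits does not imply the existence of a generator.

## 2. Preliminaries

All measures are $\sigma$-finite, and $L^1(\mu)=L^1(\Omega,\mu)$ is real. A subset of $L^1(\mu)$ is a sublattice if it is closed under $\vee$ and $\wedge$. The whole space, the positive cone and the order intervals are closed convex sublattices.

In a Banach space we put

$$
[x,y]=\lim_{\alpha\downarrow0}\frac{\|x+\alpha y\|-\|x\|}{\alpha}.
$$

The quotient is nondecreasing in $\alpha$, and $|[x,y]|\le\|y\|$. In $L^1(\mu)$,

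$$
[x,y]=\int\beta(x,y)\,d\mu,\qquad
\beta(\xi,\eta)=\begin{cases}\eta\operatorname{sgn}\xi,&\xi\ne0,\\ |\eta|,&\xi=0.\end{cases} \tag{3}
$$

An operator $A\subset X\times X$ is accretive if $[u-u',v-v']\ge0$ for all $(u,v),(u',v')\in A$. It is $m$-accretive if, in addition, $R(I+A)=X$.

A continuous function $w:[0,\infty)\to X$ is a mild solution of $w'+Aw\ni0$ if, on every bounded interval, it is a uniform limit of step functions whose successive values satisfy

$$
\frac{w_i-w_{i-1}}{h_i}+Aw_i\ni e_i,
$$

where the steps $h_i$ and errors $e_i$ satisfy $\max h_i\to0$ and $\sum h_i\|e_i\|\to0$. We say that $A$ *generates* $\mathcal S$ if every orbit is a mild solution. No range condition is imposed in this definition.

**Lemma 1** (see [3, 10, 11]). *Let $A$ be accretive.*

(i) *Every mild solution $w$ takes its values in $\overline{D(A)}$ and satisfies*

$$
\|u-w(t)\|\le\|u-w(r)\|+\int_r^t[u-w(s),v]\,ds \tag{4}
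$$

*for all $(u,v)\in A$ and $0\le r\le t$.*

(ii) *If $A$ is $m$-accretive, then $R(I+\lambda A)=X$ for all $\lambda>0$. For $x\in\overline{D(A)}$, the limit in (2) exists and is a mild solution. It is the only continuous function with $w(0)=x$ that satisfies (4).*

Let $\mathcal S$ act on $X$. We call a pair $(u,v)\in X\times X$ *admissible* if

$$
\|u-T(t)y\|\le\|u-y\|+\int_0^t[u-T(s)y,v]\,ds\qquad(y\in X,\ t\ge0). \tag{5}
$$

By Lemma 1, an accretive generator of $\mathcal S$ has dense domain and consists of admissible pairs. Taking $y=u$ in (5) gives

$$
\|T(t)u-u\|\le t\|v\|. \tag{6}
$$

**Lemma 2** (Dunford–Pettis; see [12]). *If $C\subset L^1(\mu)$ is weakly compact and $\delta>0$, there is $g\in L^1(\mu)$, $g\ge0$, such that $\|(|w|-g)^+\|\le\delta$ for all $w\in C$.*

**Lemma 3.** *Let $\Omega_n$ increase to $\Omega$, and let $\mathcal U$ be an ultrafilter. Suppose that $\{w_h\}$ is bounded in $L^1(\mu)$ and that $\lim_{\mathcal U}\|w_h1_{\Omega_n}\|=0$ for every $n$. Then*

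$$
\lim_{\mathcal U}\|w_h+y\|=\lim_{\mathcal U}\|w_h\|+\|y\|\qquad(y\in L^1(\mu)).
$$

*Proof.* This standard fact follows from

$$
0\le\|w_h\|+\|y\|-\|w_h+y\|\le2\|w_h1_{\Omega_n}\|+2\|y1_{\Omega\setminus\Omega_n}\|.\qquad\square
$$

For a nonexpansive semigroup on $C$ and $h>0$, put $d\gamma_h(s)=h^{-1}e^{-s/h}\,ds$ on $[0,\infty)$, and define

$$
\omega_x(t)=\max_{0\le s\le t}\|T(s)x-x\|,\qquad
M_hx=\int T(s)x\,d\gamma_h(s),\qquad
e_h(x)=\int\|T(s)x-x\|\,d\gamma_h(s).
$$

Since $\omega_x(t)\le(1+t)\omega_x(1)$, the integrals converge, and $e_h(x)\to0$ as $h\downarrow0$. The mean $M_h$ is a nonexpansive self-mapping of $C$.

Comparing an approximate resolvent with an orbit is a classical device [4, 5]. We use it in the following form.

**Lemma 4.** *Let $z\in C$ and $m=M_hz$, and put $\phi(y)=\int\|T(s)z-y\|\,d\gamma_h(s)$. Then $\phi$ is $1$-Lipschitz and, for $y\in C$ and $t\ge0$,*

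$$
\|m-y\|\le\phi(y)\le\|z-y\|+e_h(y), \tag{7}
$$

$$
\phi(T(t)y)-\phi(y)\le\frac1h\int_0^t\big(\|z-T(s)y\|-\|m-T(s)y\|\big)\,ds. \tag{8}
$$

*Proof.* The Lipschitz property and (7) follow from the triangle inequality and nonexpansiveness. Splitting the integral at $s=\sigma$, we obtain

$$
\phi(T(\sigma)y)\le\frac\sigma h\|z-y\|+e^{-\sigma/h}\phi(y)+o(\sigma)\qquad(\sigma\downarrow0).
$$

Apply this with $T(t)y$ in place of $y$. The upper right Dini derivative of the continuous function $t\mapsto\phi(T(t)y)$ is then at most $h^{-1}(\|z-T(t)y\|-\phi(T(t)y))$. This bound is continuous in $t$, so it may be integrated. The first inequality in (7) now gives (8). $\square$

The next lemma is the property of the $L^1$ norm that replaces uniform convexity in our argument.

**Lemma 5.** *In Lemma 4, let $X=L^1(\mu)$. For every nonempty finite set $Z\subset C$,*

$$
\phi(m)\le2\Big\|\min_{y\in Z}|m-y|\Big\|+\sum_{y\in Z}\big(\|z-m\|+e_h(y)\big), \tag{9}
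$$

*where the minimum is taken pointwise.*

*Proof.* For $y\in Z$, the function

$$
\Delta_y=\int|T(s)z-y|\,d\gamma_h(s)-|m-y|
$$

is nonnegative. Hence $\|\Delta_y\|=\phi(y)-\|m-y\|\le\|z-m\|+e_h(y)$ by (7). For each $y\in Z$ we have, almost everywhere,

$$
\int|T(s)z-m|\,d\gamma_h(s)\le\Delta_y+2|m-y|\le\sum_{y'\in Z}\Delta_{y'}+2|m-y|.
$$

Take the minimum over $y$ and integrate with respect to $\mu$. $\square$

**Lemma 6.** *Let $C\subset L^1(\mu)$ be nonempty, weakly compact and convex, and let $\eta>0$. There is a finite set $Z\subset C$ such that $\|\min_{y\in Z}|w-y|\|\le\eta$ for all $w\in C$.*

*Proof.* Put $\delta=\eta/3$. We first find a nonempty finite set $Z_0\subset C$ with $\|(w-\max Z_0)^+\|\le\delta$ for all $w\in C$.

If there were none, we could choose $w_n\in C$ so that $b_n=w_1\vee\dots\vee w_n$ satisfies $\|b_n-b_{n-1}\|>\delta$ for all $n\ge2$. Take $g$ from Lemma 2 for the tolerance $\delta/4$, and let $\bar b_n$ be the truncation of $b_n$ to $[-g,g]$. Then

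$$
b_n-b_{n-1}\le\bar b_n-\bar b_{n-1}+(w_n-g)^++(-g-w_1)^+,
$$

so $\|\bar b_n-\bar b_{n-1}\|\ge\delta/2$. This is impossible for an increasing sequence in $[-g,g]$.

By the same argument we may enlarge $Z_0$ so that also $\|(\min Z_0-w)^+\|\le\delta$ on $C$. Put $a=\min Z_0$ and $b=\max Z_0$, choose $N$ with $\|b-a\|/N\le\delta$, and let

$$
Z=\{y+\tfrac iN(y'-y):y,y'\in Z_0,\ 0\le i\le N\}.
$$

At each point of $\Omega$, the values of these functions include the numbers $a+i(b-a)/N$. Therefore $\min_{y\in Z}|w-y|\le(w-b)^++(a-w)^++(b-a)/N$. $\square$

## 3. Lipschitz Orbits and Generation Theorems

For a linear semigroup, the mean $\lambda^{-1}\int_0^\lambda T(s)x\,ds$ lies within $\omega_x(\lambda)$ of $x$ and has speed at most $\omega_x(\lambda)/\lambda$. Our first theorem recovers both estimates for nonlinear semigroups, up to a constant.

**Theorem 7.** *Let $C\subset L^1(\mu)$ be nonempty, closed and convex. Suppose that*

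(a) *$C$ is a sublattice, or*

(b) *$C$ is weakly compact.*

*Let $\mathcal S$ be a nonexpansive semigroup on $C$. Then, for every $x\in C$ and $\lambda>0$, there is $p\in C$ such that*

$$
\|p-x\|\le4\omega_x(\lambda),\qquad\|T(t)p-p\|\le\frac{4\omega_x(\lambda)}{\lambda}\,t\quad(t\ge0). \tag{10}
$$

*In particular, the points with Lipschitz orbits are dense in $C$.*

*Proof.* We first prove an approximate statement.

*Claim.* Let $x\in C$ and $\lambda,\tau,\varepsilon>0$, and put

$$
L=\omega_x(\tau)\Big(\frac1\tau+\frac2\lambda\Big)+\varepsilon.
$$

Then there is $m\in C$ with

$$
\|m-x\|\le\lambda L,\qquad\|T(t)m-m\|\le Lt+\varepsilon\quad(t\ge0). \tag{11}
$$

Write $\omega=\omega_x(\tau)$ and $\Gamma=\{T(s)x:0\le s\le\tau\}$.

In case (a), put $K=6L/\varepsilon$. Choose a finite $\varepsilon/(2K)$-net in the compact set $\Gamma$, and let $a,b\in C$ be its minimum and maximum. The truncation $Pw=(w\vee a)\wedge b$ is a nonexpansive self-mapping of $C$, and $\|y-Py\|\le\varepsilon/(2K)$ on $\Gamma$. Since $\|w-Py\|=\|w-Pw\|+\|Pw-Py\|$, we get

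$$
K\big(\|Pw-y\|-\|w-y\|\big)\le-K\|w-Pw\|+\varepsilon\qquad(w\in C,\ y\in\Gamma). \tag{12}
$$

In case (b), put $K=0$ and $P=I$, so that (12) holds trivially.

Let $h(\lambda^{-1}+K)<1$. By the contraction principle, there is a unique $z\in C$ such that

$$
z=\Big(1-\frac h\lambda-hK\Big)m+hK\,Pm+\frac h\lambda x,\qquad m=M_hz. \tag{13}
$$

For $y\in\Gamma$ we have $\|x-y\|-\|m-y\|\le2\omega-\|m-x\|$. Thus (12) and (13) yield

$$
\frac{\|z-y\|-\|m-y\|}{h}\le\frac{2\omega-\|m-x\|}{\lambda}-K\|m-Pm\|+\varepsilon.
$$

Insert this in (8) with $y=x$ and $t=\tau$. The left side of (8) is at least $-\omega$, so

$$
\frac{\|m-x\|}{\lambda}+K\|m-Pm\|\le L. \tag{14}
$$

This proves the first part of (11). Together with (13), it also gives $\|z-m\|\le hL$. By (7) and (8),

$$
\|m-T(t)m\|\le\phi(T(t)m)\le\phi(m)+Lt.
$$

It remains to choose $h$ so that $\phi(m)\le\varepsilon$. There is a finite set $Z\subset C$, independent of $h$, such that

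$$
\Big\|\min_{y\in Z}|m-y|\Big\|\le\frac\varepsilon3. \tag{15}
$$

In case (b), this is Lemma 6. In case (a), take $Z=\{a+i(b-a)/N:0\le i\le N\}$ with $\|b-a\|/N\le\varepsilon/6$. Then the left side of (15) is at most $\|m-Pm\|+\varepsilon/6$, and $\|m-Pm\|\le L/K=\varepsilon/6$ by (14).

Lemma 5 now gives

$$
\phi(m)\le\frac{2\varepsilon}3+\sum_{y\in Z}\big(hL+e_h(y)\big),
$$

which is at most $\varepsilon$ for small $h$. The claim is proved.

Next we remove the additive error in (11). If $\omega_x(\lambda)=0$, take $p=x$. Otherwise let $0<\eta<1$ and $\eta_k=2^{-k}\eta$. The claim, with parameters $(\lambda,\lambda,\eta_1^3)$, gives $x_1\in C$ such that $\|x_1-x\|\le\lambda L_1$ and

$$
\|T(t)x_k-x_k\|\le L_kt+\eta_k^3\qquad(t\ge0) \tag{16}
$$

for $k=1$, where $L_1=3\omega_x(\lambda)/\lambda+\eta_1^3$.

Suppose that $x_k$ satisfies (16). Then $\omega_{x_k}(\eta_k^2)\le(L_k+\eta_k)\eta_k^2$. Apply the claim to $x_k$ with parameters $(\eta_k,\eta_k^2,\eta_{k+1}^3)$. We obtain $x_{k+1}$ satisfying (16) and $\|x_{k+1}-x_k\|\le\eta_kL_{k+1}$, where

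$$
L_{k+1}=(L_k+\eta_k)(1+2\eta_k)+\eta_{k+1}^3\le(1+2\eta_k)L_k+3\eta_k.
$$

Consequently $L_k\le L_*:=e^{2\eta}(L_1+3\eta)$ for all $k$. The sequence $\{x_k\}$ converges to some $p\in C$, and

$$
\|p-x\|\le\lambda L_1+\eta L_*,\qquad\|T(t)p-p\|\le L_*t.
$$

For small $\eta$ these inequalities imply (10). The orbit of $p$ is Lipschitz because $\|T(s+t)p-T(s)p\|\le\|T(t)p-p\|$. Density follows by letting $\lambda\downarrow0$. $\square$

The convergence proof in [1] passes through a sequence with $\|T(t)z_n-z_n\|\to0$ for all $t$. Theorem 7 supplies such sequences in $L^1$, although integral means may fail to do so (Remark 14).

**Corollary 8.** *In Theorem 7, suppose that $C$ has finite diameter $d$. Then there are $z_n\in C$ with $\|T(t)z_n-z_n\|\le4dt/n$ for all $t\ge0$.*

*Proof.* Take $\lambda=n$ in (10). $\square$

**Theorem 9.** *Let $\mathcal S$ be a nonexpansive semigroup on $X=L^1(\mu)$. Suppose that*

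(a) *$\mu$ is purely atomic, or*

(b) *$X=L^1(\mathbb R^d)$ and every $T(t)$ commutes with translations.*

*Then there is a densely defined $m$-accretive operator $A$ such that (2) holds for all $x\in X$.*

*Proof.* For $x\in X$ and $0<h<1$, solve (13) with $\lambda=1$ and $K=0$, and put $J_hx=m$. Thus $z=m+h(x-m)$. The derivation of (14) with $K=0$ is valid on every closed convex set, so $\{J_hx:0<h<1\}$ is bounded.

Since $M_h$ is nonexpansive, the inequality

$$
\|J_hx-J_hx'\|\le\|(1-\alpha)(J_hx-J_hx')+\alpha(x-x')\| \tag{17}
$$

holds for $\alpha=h$. By convexity in $\alpha$, it holds for $h\le\alpha\le1$. In particular, $J_h$ is nonexpansive.

In case (a), let $\Omega_n$ be the union of the first $n$ atoms. In case (b), let $\Omega_n$ be the ball of radius $n$. In both cases $\{(J_hx)1_{\Omega_n}:0<h<1\}$ is relatively compact. In case (a), this holds because $L^1(\Omega_n)$ is finite-dimensional. In case (b), $J_h$ commutes with translations by uniqueness in (13), so

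$$
\|(J_hx)(\cdot+\xi)-J_hx\|\le\|x(\cdot+\xi)-x\|,
$$

and the Kolmogorov–Riesz theorem applies.

Fix an ultrafilter $\mathcal U$ on $(0,1)$ converging to $0$. Along $\mathcal U$, $J_hx$ converges in every $L^1(\Omega_n)$ to a function $Jx$, and $Jx\in X$ by boundedness. Define

$$
A=\{(Jx,\,x-Jx):x\in X\}.
$$

Put $d=Jx-Jx'$ and $\sigma=\lim_{\mathcal U}\|J_hx-J_hx'-d\|$. Lemma 3 and (17) give

$$
\|d\|+\sigma\le\|d+\alpha(x-x'-d)\|+(1-\alpha)\sigma\qquad(0<\alpha\le1).
$$

Hence $[d,x-x'-d]\ge0$, and $A$ is accretive. Since $R(I+A)=X$, it is $m$-accretive.

Next we show that all pairs in $A$ are admissible. By (7),

$$
0\le\phi(y)-\|J_hx-y\|\le h\|x-J_hx\|+e_h(y)\to0.
$$

For fixed $\alpha\in(0,1]$ and $h\le\alpha$, (8) and the monotonicity of difference quotients therefore give

$$
\begin{aligned}
&\|J_hx-T(t)y\|-\|J_hx-y\|\\
&\qquad\le o(1)+\int_0^t\frac{\|J_hx-T(s)y+\alpha(x-J_hx)\|-\|J_hx-T(s)y\|}{\alpha}\,ds.
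\end{aligned}
$$

The integrands are bounded and equicontinuous in $s$, so we may pass to the limit along $\mathcal U$. By Lemma 3, this replaces $J_hx$ by $Jx$ and adds the nonpositive term $-t\lim_{\mathcal U}\|J_hx-Jx\|$ on the right. Dropping that term and letting $\alpha\downarrow0$, we obtain (5) for $(Jx,x-Jx)$.

Finally, let $y\in X$, $\lambda>0$, $u=(I+\lambda A)^{-1}y$ and $v=(y-u)/\lambda$. For $s\le\lambda$,

$$
\lambda[u-T(s)y,v]\le\|y-T(s)y\|-\|u-T(s)y\|\le2\omega_y(\lambda)-\|u-y\|.
$$

Inequality (5) with $t=\lambda$ gives $\|u-y\|\le3\omega_y(\lambda)$. Thus $D(A)$ is dense. Every orbit satisfies (4) by (5), and Lemma 1(ii) yields (2). $\square$

*Remark 10.* Theorems 7 and 9 do not require $\mathcal S$ to preserve order or integrals. We do not know whether Theorem 7 holds on every closed convex subset of $L^1$.

## 4. A Semigroup on $L^1[0,1]$ without a Generator

**Theorem 11.** *There is a nonexpansive semigroup $\mathcal S$ on $L^1[0,1]$ with the following properties:*

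(i) *every $T(t)$ is an isometry into $L^1[0,1]$, preserves order and integrals, and fixes $0$;*

(ii) *if $(u,v)$ is admissible, then $v=0$ and $u$ is a constant integer.*

*Consequently, no accretive operator in $L^1[0,1]$ generates $\mathcal S$.*

The semigroup rounds the values of a function at random, using finer grids at higher rates. An admissible pair would describe a stationary process that is subject to these roundings and has drift $v$. We show that such a process cannot be a function of the roundings unless $v=0$.

Three earlier ideas lie behind the proof. Alspach's mapping [13] also obtains an isometry of $L^1$ by rounding with a new random variable. The obstruction is modelled on the absence of a strong solution for sticky Brownian motion, due to Chitashvili and to Warren (see [14]). The use of conditionally independent copies goes back to Yamada and Watanabe [15].

*Proof.* We divide the proof into six steps.

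*Step 1. Construction of the semigroup.* For $j\ge0$, let $G_j=2^{-j}\mathbb Z$, and put $G=\bigcup_jG_j$. For $a\in[0,1)$ define

$$
r_{j,a}(\xi)=2^{-j}\lfloor2^j\xi+a\rfloor.
$$

This mapping is nondecreasing, takes its values in $G_j$, and fixes $G_j$ pointwise. Moreover, $\int_0^1r_{j,a}(\xi)\,da=\xi$.

Let $\Pi$ be a Poisson point process on $\mathbb R\times\{0,1,2,\dots\}\times[0,1)$ with intensity

$$
dt\otimes\sum_{j\ge0}4^j\delta_j\otimes da,
$$

realized on its canonical probability space. We call a point $(t,j,a)$ of $\Pi$ an *arrival* with time $t$, level $j$ and mark $a$. Almost surely the arrival times are distinct, and every bounded time interval contains only finitely many arrivals of level less than $n$, for each $n$.

Let $\xi\in G_n$ and $s\le t$. Apply to $\xi$, in chronological order, the mappings $r_{j,a}$ belonging to the arrivals in $(s,t]$ of level $j<n$. Denote the result by $\Phi_{s,t}(\xi)$. It lies in $G_n$. It does not depend on the choice of $n$, because roundings of level at least $n$ fix $G_n$.

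Thus $\Phi_{s,t}:G\to G$ is nondecreasing and fixes the integers, and $\Phi_{s,t}\Phi_{r,s}=\Phi_{r,t}$. Given the times and levels of the arrivals, the marks are independent and uniform. Therefore

$$
\mathbb E\big[\Phi_{s,t}(\xi)\,\big|\,\text{times and levels of the arrivals}\big]=\xi. \tag{18}
$$

By monotonicity,

$$
\mathbb E|\Phi_{s,t}(\xi)-\Phi_{s,t}(\eta)|=|\xi-\eta|. \tag{19}
$$

Let $\mathcal F_t$ be generated by the arrivals up to time $t$, and write $\mathbb E_0=\mathbb E[\,\cdot\mid\mathcal F_0]$. Put $X=L^1(\mathcal F_0)$. The probability on $\mathcal F_0$ is separable and atomless, so $X$ may be identified with $L^1[0,1]$, with the same norm, order, constants and integral.

Let $\theta_t$ be the measure-preserving shift that subtracts $t$ from all arrival times. For $x\in X$ write $x_t=x\circ\theta_t$. This variable is $\mathcal F_t$-measurable. The mapping $t\mapsto x_t$ is continuous in $L^1$, as one sees by approximating $x$ with bounded functions of finitely many Poisson counts.

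For $G$-valued $x\in X$, define

$$
T(t)x=\Phi_{0,t}(x)\circ\theta_{-t}=\Phi_{-t,0}(x_{-t}). \tag{20}
$$

The mapping $\Phi_{0,t}$ is independent of $\mathcal F_0$. By (18) and (19), $T(t)$ therefore preserves distances and integrals. It also preserves order and fixes $0$. The composition rule for $\Phi$ gives $T(s+t)=T(s)T(t)$. The $G$-valued functions are dense in $X$, so $T(t)$ extends to $X$ with all these properties.

For $G$-valued $x$ we have

$$
\mathbb P(\Phi_{0,t}(x)\ne x)\to0,\qquad\mathbb P(x_t\ne x)\to0\qquad(t\downarrow0). \tag{21}
$$

The first limit holds because only finitely many levels act on a given dyadic number. The second follows from the continuity of the shift applied to the indicators $1_{\{x=q\}}$, $q\in G$.

Since $|\Phi_{0,t}(x)-x|\le1$, it follows that $T(t)x\to x$ as $t\downarrow0$. By density and nonexpansiveness, every orbit is continuous. This proves (i).

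*Step 2. A function with a Lipschitz orbit is $G$-valued.* Put $g_j(\xi)=\operatorname{dist}(\xi,G_j)$, and let $\xi\in G$.

If an arrival of level at most $j$ occurs in $(0,t]$, then $\Phi_{0,t}(\xi)\in G_j$. Otherwise $\Phi_{0,t}$ fixes $G_j$ pointwise. In that case $\xi$ and $\Phi_{0,t}(\xi)$ lie in the same closed interval between consecutive points of $G_j$, and $g_j$ is concave there. By (18) and Jensen's inequality,

$$
\mathbb Eg_j(\Phi_{0,t}(\xi))\le e^{-4^jt}g_j(\xi).
$$

Hence $\mathbb Eg_j(T(t)x)\le e^{-4^jt}\,\mathbb Eg_j(x)$ for $G$-valued $x$, and by continuity for all $x\in X$.

Suppose that $\|T(t)u-u\|\le Lt$ for all $t$. Then $(1-e^{-4^jt})\mathbb Eg_j(u)\le Lt$. Letting $t\downarrow0$, we get

$$
\mathbb Eg_j(u)\le4^{-j}L. \tag{22}
$$

Thus $\mathbb P(g_j(u)\ge2^{-j-2})\le4L2^{-j}$. By the Borel–Cantelli lemma, almost surely there are $q_j\in G_j$ with $|u-q_j|<2^{-j-2}$ for all large $j$. The points $q_j,q_{j+1}\in G_{j+1}$ are then less than $2^{-j-1}$ apart, so they coincide. Hence $u\in G$ almost surely.

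From now on, $(u,v)$ is an admissible pair. By (6), $u$ is $G$-valued.

*Step 3. Admissibility holds conditionally on $\mathcal F_0$.* Fix $h>0$. For $G$-valued $y\in X$, put

$$
N(y)=|u_h-\Phi_{0,h}(y)|-|u-y|-\int_0^h\beta\big(u_s-\Phi_{0,s}(y),v_s\big)\,ds,
$$

and let

$$
W=u_h-u-\int_0^hv_s\,ds.
$$

By (3), (5) and (20), $\mathbb EN(y)\le0$. Since integers are fixed by $\Phi$, dominated convergence gives $N(\pm k)\to\mp W$ in $L^1$ as the integer $k$ tends to infinity.

For $B\in\mathcal F_0$, use the test functions $y1_B\pm k1_{B^c}$. In the limit,

$$
\mathbb E[1_BN(y)]\mp\mathbb E[1_{B^c}W]\le0.
$$

Adding these two inequalities shows that $\mathbb E[1_BN(y)]\le0$. Applying this conclusion also to $y=\pm k$ and letting $k\to\infty$, we obtain

$$
\mathbb E_0N(y)\le0,\qquad\mathbb E_0W=0. \tag{23}
$$

Now put

$$
D_h=u_h-\Phi_{0,h}(u),\qquad w_h=\mathbb E_0\Big[\frac1h\int_0^h|v_s|\,ds\Big].
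$$

Then $w_h\to|v|$ in $L^1$ as $h\downarrow0$. From (23) with $y=u$, together with (18) and (21), we obtain

$$
\mathbb E_0|D_h|\le hw_h,\qquad\frac{\mathbb E_0D_h}{h}\to v\ \text{ in }L^1,\qquad\mathbb P(D_h\ne0)\to0. \tag{24}
$$

*Step 4. Arrivals of low level carry no part of the drift.* Fix $n\ge1$. Let $H_h$ be the event that some arrival of level less than $n$ occurs in $(0,h]$. Then $\mathbb P(H_h)\le4^nh$. We show that

$$
\mathbb E\big[|D_h|1_{H_h}\big]=o(h). \tag{25}
$$

Let $\delta\in G$ be positive, and put $\overline Y_s=\Phi_{0,s}(u+\delta)$ and $\underline Y_s=\Phi_{0,s}(u-\delta)$. By (18) and (23),

$$
\mathbb E(u_h-\overline Y_h)=-\delta+\int_0^h\mathbb Ev_s\,ds,
$$

$$
\mathbb E|u_h-\overline Y_h|\le\delta+\int_0^h\mathbb E\beta(u_s-\overline Y_s,v_s)\,ds.
$$

We add these relations and use $\beta(\xi,\eta)+\eta=0$ for $\xi<0$. This gives

$$
\mathbb E(u_h-\overline Y_h)^+\le\int_0^h\mathbb E\big[|v_s|1_{\{u_s\ge\overline Y_s\}}\big]\,ds.
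$$

The right side is $o(h)$, because the variables $v_s$ have the same integrable distribution and $\mathbb P(u_s\ge\overline Y_s)\to0$ by (21). In the same way, $\mathbb E(\underline Y_h-u_h)^+=o(h)$.

Since $\underline Y_h\le\Phi_{0,h}(u)\le\overline Y_h$, we have

$$
|D_h|\le(\overline Y_h-\underline Y_h)+(u_h-\overline Y_h)^++(\underline Y_h-u_h)^+.
$$

The event $H_h$ depends only on the times and levels of the arrivals after time $0$. Thus (18) gives $\mathbb E[(\overline Y_h-\underline Y_h)1_{H_h}]=2\delta\,\mathbb P(H_h)$. It follows that

$$
\limsup_{h\downarrow0}h^{-1}\mathbb E\big[|D_h|1_{H_h}\big]\le2\delta4^n.
$$

Letting $\delta\downarrow0$ proves (25).

*Step 5. The drift vanishes.* Keep $n$ fixed. On an enlarged probability space, let $\Pi'$ have the same arrivals of level less than $n$ as $\Pi$, and an independent copy of the remaining arrivals. A prime will denote evaluation at $\Pi'$. The law of $(\Pi,\Pi')$ is symmetric and invariant under time shifts. In particular,

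$$
\mathbb E|u_h-u_h'|=\mathbb E|u-u'|. \tag{26}
$$

Let $\mathcal H$ be generated by the arrivals of both processes up to time $0$. For every integrable function $F$ of $\Pi$,

$$
\mathbb E[F\mid\mathcal H]=\mathbb E_0F,\qquad\mathbb E[F'\mid\mathcal H]=(\mathbb E_0F)'.
$$

The event $H_h$ is independent of $\mathcal H$. On $H_h^c$, the two processes have no arrival of level less than $n$ in $(0,h]$. Hence $D_h$ and $D_h'$ are conditionally independent given $\mathcal H$ and $H_h^c$. By (24),

$$
\mathbb E\big[|D_h|1_{H_h^c}1_{\{D_h'\ne0\}}\,\big|\,\mathcal H\big]\le\frac{hw_h}{\mathbb P(H_h^c)}\,\mathbb P(D_h'\ne0\mid\mathcal H).
$$

The expectation of the right side is $o(h)$, since $w_h\to|v|$ in $L^1$ and $\mathbb P(D_h'\ne0)\to0$. Together with (25), this yields

$$
\mathbb E\big[|D_h|1_{\{D_h'\ne0\}}\big]=o(h). \tag{27}
$$

Consider the event

$$
B_n=\{u=u'\in G_n\}\in\mathcal H.
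$$

On $G_n$ the mappings $\Phi_{0,h}$ and $\Phi_{0,h}'$ coincide. Therefore, on $B_n$,

$$
|u_h-u_h'|=|D_h-D_h'|\ge|D_h|-|D_h|1_{\{D_h'\ne0\}}.
$$

Using (27), Jensen's inequality given $\mathcal H$, and (24), we get

$$
\mathbb E\big[1_{B_n}|u_h-u_h'|\big]\ge h\,\mathbb E\big[1_{B_n}|v|\big]-o(h). \tag{28}
$$

On the complement we use $\mathbb E_0u_h=u+\mathbb E_0D_h$. Jensen's inequality and (24) give

$$
\mathbb E\big[1_{B_n^c}|u_h-u_h'|\big]\ge\mathbb E\big[1_{B_n^c}|u-u'|\big]-h\,\mathbb E\big[1_{B_n^c}(|v|+|v'|)\big]-o(h). \tag{29}
$$

Add (28) and (29), and use (26) and the equality $u=u'$ on $B_n$. After dividing by $h$ and letting $h\downarrow0$, we find by symmetry that $\mathbb E[1_{B_n}|v|]\le2\,\mathbb E[1_{B_n^c}|v|]$. That is,

$$
\|v\|\le3\,\mathbb E\big[1_{B_n^c}|v|\big]. \tag{30}
$$

Now let $n$ vary, and let $\mathcal G_n$ be generated by the arrivals of level less than $n$. Given $\mathcal G_n$, the variables $u$ and $u'$ are independent and have the same distribution. Hence

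$$
\mathbb P(B_n)=\sum_{q\in G_n}\mathbb E\big[\mathbb P(u=q\mid\mathcal G_n)^2\big].
$$

The $\sigma$-algebras $\mathcal G_n$ increase to the $\sigma$-algebra of $\Pi$. By martingale convergence, the term belonging to $q$ tends to $\mathbb P(u=q)$. Since $u$ is $G$-valued, Fatou's lemma gives $\mathbb P(B_n)\to1$. The distribution of $v$ does not depend on $n$, so the right side of (30) tends to zero. Thus $v=0$.

*Step 6. Conclusion.* By (6), $u$ is a common fixed point. Inequality (22) with $L=0$ and $j=0$ shows that $u$ is integer-valued. Therefore $u=T(t)u=u_{-t}$ is $\mathcal F_{-t}$-measurable for every $t>0$. Kolmogorov's zero–one law implies that $u$ is constant, which proves (ii).

An accretive generator would have dense domain and would consist of admissible pairs. By (ii), no such operator exists. $\square$

**Corollary 12.** *Let $L^1(\mu)$ be separable. The following statements are equivalent:*

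(a) *$\mu$ is purely atomic;*

(b) *every nonexpansive semigroup on $L^1(\mu)$ is given by (2) for some $m$-accretive operator;*

(c) *every nonexpansive semigroup on $L^1(\mu)$ is generated by some accretive operator.*

*Proof.* Theorem 9 shows that (a) implies (b), and Lemma 1 shows that (b) implies (c).

Suppose that $\mu$ is not purely atomic. By the isomorphism theorem for separable atomless measure algebras, $L^1(\mu)$ is linearly isometric to $L^1[0,1]\oplus_1Y$, where $Y$ is its atomic part. Consider the semigroup $T(t)\oplus I$, with $T(t)$ from Theorem 11.

Let $((u_1,u_2),(v_1,v_2))$ be admissible for it, and take $y=(y_1,u_2+v_2)$ in (5). The bracket is additive over the two summands, and the second summand contributes $[-v_2,v_2]=-\|v_2\|\le0$. Hence $(u_1,v_1)$ is admissible for $T(t)$, so $u_1$ is a constant integer. An operator consisting of admissible pairs therefore cannot have dense domain, and (c) fails. $\square$

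*Remark 13.* By Theorem 7, the semigroup of Theorem 11 has a dense set of points with Lipschitz orbits. Nevertheless, $(T(h)u-u)/h$ converges weakly as $h\downarrow0$ only if $u$ is a common fixed point.

Indeed, subadditivity gives $\|T(t)u-u\|\le t\liminf_{h\downarrow0}\|T(h)u-u\|/h$. Weak convergence therefore makes the orbit Lipschitz. By Step 2 and (21), the quotients tend to zero in measure. A weakly convergent sequence in $L^1$ is uniformly integrable, so they tend to zero in norm, and $u$ is fixed.

*Remark 14.* The same semigroup leaves invariant the weakly compact set $\{x:0\le x\le1\}$. Let $x$ be the constant $1/2$. Then $T(s)x$ is determined by the mark of the first arrival of level $0$ in $(-s,0]$, and it equals $1/2$ if there is no such arrival. Hence

$$
0\le\mathbb E\big[(T(s)x-x)(T(s')x-x)\big]\le\tfrac14e^{-|s-s'|}.
$$

It follows that $t^{-1}\int_0^tT(s)x\,ds\to x$ in norm as $t\to\infty$, whereas $\|T(1)x-x\|=(1-e^{-1})/2$. Thus the lemma of [2] used in [1] fails on this set, while Corollary 8 applies. An earlier example in which integral means converge to a point that is not fixed is due to Suzuki [16].

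## References

[1] H.-C. Wu and C.-Z. Cheng, "Approximations for equilibrium problems and nonexpansive semigroups," *Abstract and Applied Analysis*, vol. 2014, Article ID 351372, 7 pages, 2014.

[2] T. Shimizu and W. Takahashi, "Strong convergence to common fixed points of families of nonexpansive mappings," *Journal of Mathematical Analysis and Applications*, vol. 211, pp. 71–83, 1997.

[3] M. G. Crandall and T. M. Liggett, "Generation of semi-groups of nonlinear transformations on general Banach spaces," *American Journal of Mathematics*, vol. 93, pp. 265–298, 1971.

[4] Y. Kōmura, "Differentiability of nonlinear semigroups," *Journal of the Mathematical Society of Japan*, vol. 21, pp. 375–402, 1969.

[5] M. G. Crandall and T. M. Liggett, "A theorem and a counterexample in the theory of semigroups of nonlinear transformations," *Transactions of the American Mathematical Society*, vol. 160, pp. 263–278, 1971.

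[6] J.-B. Baillon, "Générateurs et semi-groupes dans les espaces de Banach uniformément lisses," *Journal of Functional Analysis*, vol. 29, pp. 199–213, 1978.

[7] S. Reich, "A nonlinear Hille–Yosida theorem in Banach spaces," *Journal of Mathematical Analysis and Applications*, vol. 84, pp. 1–5, 1981.

[8] K. S. Ha and J. S. Jung, "On generators and nonlinear semigroups in Banach spaces," *Journal of the Korean Mathematical Society*, vol. 25, pp. 245–257, 1988.

[9] M. G. Crandall, "The semigroup approach to first order quasilinear equations in several space variables," *Israel Journal of Mathematics*, vol. 12, pp. 108–132, 1972.

[10] V. Barbu, *Nonlinear Differential Equations of Monotone Types in Banach Spaces*, Springer, New York, 2010.

[11] Ph. Bénilan, *Équations d'évolution dans un espace de Banach quelconque et applications*, Thèse d'État, Orsay, 1972.

[12] P. Meyer-Nieberg, *Banach Lattices*, Springer, Berlin, 1991.

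[13] D. E. Alspach, "A fixed point free nonexpansive map," *Proceedings of the American Mathematical Society*, vol. 82, pp. 423–424, 1981.

[14] J. Warren, "Branching processes, the Ray–Knight theorem, and sticky Brownian motion," in *Séminaire de Probabilités XXXI*, vol. 1655 of *Lecture Notes in Mathematics*, pp. 1–15, Springer, Berlin, 1997.

[15] T. Yamada and S. Watanabe, "On the uniqueness of solutions of stochastic differential equations," *Journal of Mathematics of Kyoto University*, vol. 11, pp. 155–167, 1971.

[16] T. Suzuki, "An example for a one-parameter nonexpansive semigroup," *Abstract and Applied Analysis*, vol. 2005, no. 2, pp. 173–183, 2005.
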